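# Sparse PCA by Integer Programming: Exact Rates for Structured Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Behdin and Mazumder estimate an $s$-sparse principal component by fitting $p$ nodewise regressions on a common support, as one mixed integer program (MIP). For $n$ samples from a spiked covariance model with signal strength $\theta$, they bound the squared error by $s^2L/(n\theta^2)$, where $L=\log(ep/s)$. We show that the exact worst-case rate of their estimator is $(s^{3/2}\sqrt L+sL)/(n\theta^2)$. The upper bound needs no condition on the smallest nonzero coefficient. For every spike we determine, up to constants, the sample size at which the estimator recovers the support. For flat spikes we locate an all-or-nothing transition at $n\theta^2/(1+\theta)=\sqrt{8s^3L}$. Finally, we remove the remaining gap to the minimax rate $sL/(n\theta^2)$. One thresholding step suffices once the rate above is small. A modified least squares MIP, with $O(s+\log p)$ more binary variables, suffices at every sample size and for sub-Gaussian data.

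## 1 Introduction

Sparse Principal Component Analysis (SPCA) looks for a direction of large variance that involves few features. Its standard test case is the spiked covariance model [15], in which the rows of $X\in\mathbb R^{n\times p}$ are independent draws from $\mathcal N(0,G_0)$ with

$$G_0=I_p+\theta uu^T,\qquad \|u\|_2=1,\quad \|u\|_0\le s,\quad \theta\in(0,1].\tag{1}$$

The loss of a unit vector $\hat u$ is $\sin^2\angle(\hat u,u)=1-(\hat u^Tu)^2$. Throughout, $2\le s\le p/5$ and

$$L=\log(ep/s),\qquad R=s^{3/2}\sqrt L+sL .$$

We call $u$ *flat* if it has $s$ entries of magnitude $s^{-1/2}$. We first review the available guarantees and then describe our results.

### 1.1 Background and Literature Review

The minimax rate in model (1) is $\min\{1,sL/(n\theta^2)\}$ [6, 7, 23]. It is attained by the solution of

$$\max_v\ v^TX^TXv\quad\text{s.t.}\quad \|v\|_2=1,\ \|v\|_0\le s.\tag{2}$$

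**Polynomial-time Algorithms:** These include diagonal thresholding [15], covariance thresholding [8], its refinement in [19], and the recent methods of [14, 17, 24]. For flat spikes with $s\le\sqrt p$, their guarantees all need $n\theta^2$ to be at least of order $s^2$, up to logarithms. Reductions from planted clique suggest that this is unavoidable [3].

**Exact and MIP-based Algorithms:** Problem (2) maximizes a convex function. It has been approached through convex integer relaxations [9] and through mixed integer semidefinite and linear formulations [4, 18]. Behdin and Mazumder [1] replace it by a least squares criterion, for which they report near-optimal solutions at $p\approx20{,}000$. A related criterion for graphical models is studied in [2].

The error bound in [1] exceeds the minimax rate by a factor $s$, so it does not improve on polynomial-time methods. We know of no sharper analysis of this estimator, and of no lower bound specific to it.

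### 1.2 Outline of Approach and Contributions

Fitting $s(s-1)$ coefficients to noise lowers the residual sum of squares by about $s^2$. However, all supports of size $s$ share this gain, so it does not affect which one is selected. We compute the expected gain exactly and then control its fluctuations, whose maximum over supports has order $R$. Our contributions are as follows.

1. We improve the error bound for the unmodified estimator of [1] from $s^2L/(n\theta^2)$ to $R/(n\theta^2)$, and prove a matching lower bound (Theorems 2 and 3).
2. We give a necessary and sufficient condition, up to constants, for it to recover the support (Theorem 4). For flat spikes we find the consistency threshold with its exact constant (Theorem 5).
3. We attain the minimax rate within the least squares framework (Corollary 1 and Theorem 6). Theorem 6 also covers non-Gaussian data, a case left open in [1].

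**Notation.** We write $\hat G=X^TX/n$. For a matrix $A$, $\|A\|$ is the operator norm, $A_{TJ}$ is a submatrix, and $\operatorname{diag}(A)$ and $\operatorname{off}(A)$ are the diagonal and off-diagonal parts. The vector $u_S$ is $u$ with the entries outside $S$ set to zero. We fix a set $S^*$ of size $s$ that contains the support of $u$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants. "With high probability" means with probability at least $1-Cp^{-9}$. All proofs are in the appendix.

## 2 The Estimator

Let $\mathcal B_S$ be the space of $p\times p$ matrices that have zero diagonal and vanish outside $S\times S$. The estimator of [1] solves

$$\min_{\beta,S}\ \|X-X\beta\|_F^2\quad\text{s.t.}\quad \beta\in\mathcal B_S,\ |S|\le s.\tag{3}$$

Encoding $S$ by $z\in\{0,1\}^p$ makes this a MIP with a convex quadratic objective. A solution $(\hat\beta,\hat S)$ maximizes the gain

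$$F(S)=\|X\|_F^2-\min_{\beta\in\mathcal B_S}\|X-X\beta\|_F^2 .$$

For Gaussian data with $n>s$, enlarging a nonempty set strictly increases $F$, so $|\hat S|=s$ almost surely.

For a symmetric matrix $A$ with $A_{SS}\succ0$, put $\Theta=(A_{SS})^{-1}$ and

$$D=\operatorname{diag}(\Theta)^{-1},\qquad \beta^S(A)=I-\Theta D,\qquad B^S(A)=(I-\Theta)D,\tag{4}$$

where the last two matrices are padded with zeros. Under covariance $A$, column $j$ of $\beta^S(A)$ holds the coefficients for regressing feature $j$ on $S\setminus\{j\}$, and $D_{jj}$ is the residual variance. In particular $\hat\beta=\beta^{\hat S}(\hat G)$. As in [1], the estimate $\hat u$ is the leading left singular vector of $B^{\hat S}(\hat G)$.

Under (1), the population coefficients $\beta^0=\beta^{[p]}(G_0)\in\mathcal B_{S^*}$ are

$$\beta^0_{ij}=\frac{\theta u_iu_j}{1+\theta-\theta u_j^2},\qquad i\ne j.\tag{5}$$

We also use one step of the truncated power method of Yuan and Zhang [25]. Let $\mathcal T(h)$ be the vector obtained by keeping the $s$ entries of $(\hat G-I)h$ of largest magnitude and normalizing. If these entries vanish, $\mathcal T(h)$ is any unit vector.

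## 3 Statistical Properties

In this section the rows of $X$ are independent $\mathcal N(0,G)$, where $G\succ0$ may differ from $G_0$. Let $\beta^G=\beta^{[p]}(G)$ and

$$\delta=\max_{|T|\le2s}\|(G-G_0)_{TT}\|_F,\qquad \varepsilon^2=\frac{R/n+\delta^2}{\theta^2}.$$

**Assumption.** For a sufficiently large universal constant $C_0$:

- **(A1)** $n\ge C_0sL$.
- **(A2)** $1-\|u\|_\infty^2\ge C_0\varepsilon^2$.

Condition (A2) implies (A1) and $\delta\le1/2$. It keeps $u$ away from the coordinate axes, where $\beta^0=0$. If $\|u\|_\infty^2\le1/2$, it asks only that $\varepsilon$ be below a constant.

We begin with the regression coefficients.

**Theorem 1.** *Suppose (A1) holds, $\|G\|\le3$, and $\lambda_{\min}(G_{TT})\ge1/2$ for all $|T|\le2s$. With high probability,*

$$\|\hat\beta-\beta^G\|_F^2\lesssim\frac{s^2+sL}{n}+\|\beta^0-\beta^G\|_F^2 .$$

Passing from this bound to $\hat u$ would retain the term $s^2$. Our main result avoids it.

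**Theorem 2.** *Under (A2), with high probability,*

$$\sin^2\angle(\hat u,u)\lesssim\frac{s^{3/2}\sqrt L+sL}{n\theta^2}+\frac{\delta^2}{\theta^2}.$$

Thus $\hat u$ already attains the minimax rate when $\delta=0$ and $s\lesssim L$. For larger $s$, one matrix-vector product is enough.

**Corollary 1.** *Under (A2), with high probability, $\sin^2\angle(\mathcal T(\hat u),u)\lesssim(sL/n+\delta^2)/\theta^2$.*

For $\hat u$ itself, the exponent $3/2$ cannot be lowered. Define

$$\psi(t)=t\sqrt{s\log(ep/t)}+t\log(ep/t),\qquad\psi(0)=0 .$$

This function increases on $[0,s]$, and $\psi(s)=R$.

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Suppose $G=G_0$, $\|u\|_0=s$ and (A1) holds. Let $1\le t\le s/2$, and let $J$ index the $t$ nonzero entries of $u$ of smallest magnitude. If $n\theta^2\|u_J\|_2^2\le c_0\psi(t)$, then $|S^*\setminus\hat S|\ge ct$ with probability at least $1-Cp^{-c}$.*

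**Corollary 2.** *Suppose $G=G_0$, $s\ge3$ and (A1) holds. For every $u$ with $\|u\|_\infty^2\le1/2$, with high probability,*

$$\sin^2\angle(\hat u,u)\lesssim\min\{1,R/(n\theta^2)\}.$$

*For some such $u$, the reverse inequality $\gtrsim$ holds with probability at least $1-Cp^{-c}$.*

### 3.1 Support recovery under the sparse spiked covariance model

Let $u_{\min}=\min_{j\in S^*}|u_j|$. Both parts of the next theorem apply to every spike with $s$ nonzero entries.

**Theorem 4.** *Suppose $G=G_0$, $\|u\|_0=s$ and (A1) holds.*

1. *If $n\theta^2u_{\min}^2\ge C(\sqrt{s\log p}+\log p)$, then $\hat S=S^*$ with high probability.*
2. *If $n\theta^2u_{\min}^2\le c(\sqrt{s\log p}+\log p)$, then $\hat S\ne S^*$ with probability at least $1-Cp^{-c}$.*

For flat spikes, the estimator passes abruptly from finding almost none of the support to finding almost all of it.

**Theorem 5.** *Consider a sequence of models (1) with flat spikes, $L\to\infty$ and $L/s\to0$. Suppose that, for a fixed $a>0$,*

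$$\frac{n\theta^2}{1+\theta}=(a+o(1))\sqrt{8s^3L}.$$

*Then $|\hat S\cap S^*|/s$ and $|\hat u^Tu|$ both converge in probability to $1$ if $a>1$, and to $0$ if $a<1$.*

### 3.2 Discussion of related prior work

The table compares guarantees for Problem (3) when $G=G_0$, up to constants.

| Quantity | Behdin and Mazumder [1] | This paper |
|---|---|---|
| Squared error of $\hat\beta$ | $s^2L/n$ | $(s^2+sL)/n$ |
| Squared error of $\hat u$ | $s^2L/(n\theta^2)$ | $R/(n\theta^2)$, sharp |
| $n\theta^2u_{\min}^2$ for support recovery | $s\log p$ | $\sqrt{s\log p}+\log p$, sharp |

The bound for $\hat u$ improves by a factor of order $\min\{s,\sqrt{sL}\}$, under weaker hypotheses. Corollary 1 of [1] requires $|\beta^0_{ij}|\gtrsim\sqrt{s\log p/n}$ for all distinct $i,j\in S^*$. By (5), this forces $1-\|u\|_\infty^2\gtrsim s^2\log p/(n\theta^2)$, which is stronger than (A2). Under misspecification, Theorem 1 also replaces the term $s\sum_{i,j}|\beta^0_{ij}-\beta^G_{ij}|$ of [1] by $\|\beta^0-\beta^G\|_F^2$.

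Since $u_{\min}^2\le1/s$, the guarantees of [1] for $\hat u$ and $\hat S$ all need $n\theta^2\gtrsim s^2\log p$. Theorem 2 shows that Problem (3) is consistent throughout $R\ll n\theta^2\ll s^2$. For flat spikes with $s\le\sqrt p$, this goes polynomially beyond the polynomial-time guarantees of Section 1.1.

Several of our tools are borrowed.

- The scale $\sqrt{s\log p}+\log p$ of centered chi-square statistics is familiar from group selection [16]. The difficulty here is that the regressions are dependent and share a data-dependent design.
- Grouping supports by their distance from $S^*$ follows [1].
- Lemma A.2 is the Maurey–Pisier inequality [20].
- Theorem 5 combines a second moment bound with concentration, a device of Frieze [11]. Related second moment calculations for other submatrix statistics appear in [5, 10].

### 3.3 Statistical properties of approximate solutions

A MIP solver stopped early certifies a gap $\omega$ between its upper and lower bounds. Enlarging its support to size $s$ and refitting can only reduce this gap.

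**Proposition 1.** *Let $\hat S$ be any set of size $s$ with $F(\hat S)\ge\max_{|S|=s}F(S)-\omega$, and form $\hat u$ from $B^{\hat S}(\hat G)$. Theorem 2 and Corollary 1 remain true when $R$ is replaced by $R+\omega$, both in (A2) and in the bound of Theorem 2.*

In particular, suppose $\delta=0$, $\|u\|_\infty^2\le1/2$ and $n\theta^2\ge CR$. Then $\mathcal T(\hat u)$ keeps the minimax rate for every gap $\omega\le cn\theta^2$.

## 4 A Minimax Optimal Formulation

By Theorem 5, no analysis of Problem (3) can give consistency for all $n\theta^2\gg sL$. We therefore add a rank-one constraint, in a form that can be written with linear inequalities.

Let $m\ge s$, and draw $\Phi\in\mathbb R^{p\times m}$ with independent standard normal entries, independently of $X$. Consider

$$\begin{aligned}\min_{B,b,y,z}\quad&\|X-XB\|_F^2+2n\operatorname{tr}B\\ \text{s.t.}\quad&B_{ij}=z_i(\Phi y)_i\,b_j,\quad|b_j|\le z_j\quad\text{for all }i,j,\\&z\in\{0,1\}^p,\quad\textstyle\sum_iz_i\le s,\quad y\in\{-1,1\}^m.\end{aligned}\tag{6}$$

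Up to scaling and an additive constant, the objective is the Gaussian score matching loss [13] at $I-B$. Encoding a direction by the signs of random projections is an idea from one-bit compressed sensing [21].

To linearize, introduce $V\in\mathbb R^{m\times p}$ and set $M_i=\sum_k|\Phi_{ik}|$. The constraint on $B$ is equivalent to

$$|V_{kj}-b_j|\le1-y_k,\quad|V_{kj}+b_j|\le1+y_k,\quad|B_{ij}|\le M_iz_i,\quad|B_{ij}-(\Phi V)_{ij}|\le M_i(1-z_i).$$

So (6) has a convex quadratic objective, linear constraints and $p+m$ binary variables. Let $\hat b$ be part of a solution, and set $\check u=\mathcal T(\hat b)$. Define

$$\eta=\max_{|T|\le2s}\|(\hat G-G_0)_{TT}\|,\qquad\delta_{\rm op}=\max_{|T|\le2s}\|(G-G_0)_{TT}\|.$$

**Theorem 6.** *For every $X$, and all $u,\theta$ as in (1), with probability at least $1-2e^{-m/25}$ over $\Phi$,*

$$|\sin\angle(\check u,u)|\le100\,\eta/\theta .$$

*In particular, let the rows $x$ of $X$ be i.i.d. and centered with covariance $G$, and suppose $\|v^Tx\|_{\psi_2}\le\sigma(v^TGv)^{1/2}$ for all $v$. If $m\ge\max\{s,225\log p\}$, then for every $n$, with high probability,*

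$$\sin^2\angle(\check u,u)\le C_\sigma\,\frac{sL/n+\delta_{\rm op}^2}{\theta^2}.$$

The rate itself is the known rate of Problem (2). The theorem shows that a structured least squares MIP reaches it, with no condition on the shape of $u$.

## 5 Conclusion

The structured least squares estimator has rate $R/(n\theta^2)$. Part of the loss in the earlier bound came from the analysis. The rest belongs to the estimator, and it is removed by a thresholding step or by formulation (6).

Our results are statistical. We make no claim about running time, and we have not tested (6) numerically. The exact rate of Problem (3) with a ridge penalty, or with non-Gaussian data, remains open.

# Proofs and Technical Details

## A Some technical lemmas

Put $\Gamma(\beta)=\beta+\beta^T-\beta\beta^T$, so that

$$\operatorname{tr}\big((I-\beta)^TA(I-\beta)\big)=\operatorname{tr}A-\langle A,\Gamma(\beta)\rangle .$$

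Let $\Gamma_S(A)=\Gamma(\beta^S(A))$ and $f_S(A)=\langle A,\Gamma_S(A)\rangle=\operatorname{tr}(A_{SS}-D)$. The $S\times S$ block of $A(I-\beta^S(A))$ is the diagonal matrix $D$. Expanding the square therefore gives, for $\beta\in\mathcal B_S$,

$$f_S(A)-\langle A,\Gamma(\beta)\rangle=\operatorname{tr}(\Delta^TA\Delta),\qquad\Delta=\beta-\beta^S(A).\tag{A.1}$$

Thus $\beta^S(A)$ maximizes $\langle A,\Gamma(\beta)\rangle$ over $\mathcal B_S$. It depends smoothly on $A$, so

$$F(S)=nf_S(\hat G),\qquad\nabla f_S(A)=\Gamma_S(A),\qquad\nabla_XF(S)=2X\Gamma_S(\hat G).\tag{A.2}$$

**Lemma A.1.** *Let $\kappa\ge1$.*

*(i) Suppose $A_{SS}$ and $A'_{SS}$ have spectra in $[1/\kappa,\kappa]$. Then $\|\beta^S(A)\|\le2\kappa^2$. In both the operator and Frobenius norms, replacing $A$ by $A'$ changes each of $D,\beta^S,B^S$ by at most $3\kappa^5$ times the norm of $(A-A')_{SS}$. Moreover,*

$$\|\Gamma_S(A)-\Gamma_S(A')\|_F\lesssim\kappa^7\|(A-A')_{SS}\|_F .$$

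*(ii) Let $T=S\cup S'$ and $J=S\triangle S'$. If $A_{TT}$ has spectrum in $[1/\kappa,\kappa]$, then*

$$\|\Gamma_S(A)-\Gamma_{S'}(A)\|_F\lesssim\kappa^7\|\operatorname{off}(A)_{TJ}\|_F .$$

*Proof.* (i) Both $\Theta$ and $D$ have spectra in $[1/\kappa,\kappa]$. The identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ gives Lipschitz constants $\kappa^2$ for $\Theta$ and $\kappa^4$ for $D$. The claims follow from (4) and the definition of $\Gamma$.

(ii) Let $S_0=S\cap S'$. Form $A'$ from $A_{SS}$ by zeroing the off-diagonal entries in the rows and columns indexed by $S\setminus S_0$. This matrix is block diagonal, and its blocks are principal submatrices of $A_{TT}$. Hence its spectrum lies in $[1/\kappa,\kappa]$, and $\beta^S(A')=\beta^{S_0}(A)$. Part (i) now bounds $\|\Gamma_S(A)-\Gamma_{S_0}(A)\|_F$. Repeat for $S'$ and add the two bounds. ∎

In Lemmas A.2–A.4 the data are Gaussian, (A1) holds, and $G_{TT}$ has spectrum in $[1/2,3]$ for all $|T|\le2s$. The last condition follows from $\delta\le1/2$. We often use the elementary bounds

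$$\mathbb P(|Y|>e\|Y\|_{L^q})\le e^{-q},\qquad\Big\|\max_{i\le N}|Y_i|\Big\|_{L^q}\le N^{1/q}\max_i\|Y_i\|_{L^q}.\tag{A.3}$$

**Lemma A.2.** *Let $\Omega$ be the open set of $n\times p$ matrices in which any $2s$ columns are linearly independent. Let $\phi$ be locally Lipschitz on $\Omega$, with $\phi(X)$ integrable. Suppose $\nabla\phi$ has at most $2s$ nonzero columns almost everywhere. Then for $q\ge2$,*

$$\|\phi(X)-\mathbb E\phi(X)\|_{L^q}\lesssim\sqrt q\,\big\|\,\|\nabla\phi(X)\|_F\big\|_{L^q}.$$

*Proof.* We recall the argument of [20] to account for the domain. Let $X'$ be an independent copy of $X$, and put $X_\zeta=X\sin\zeta+X'\cos\zeta$. As $n\ge4s$, any $4s$ columns of $[X,X']$ are linearly independent almost surely. So the path stays in $\Omega$, and

$$\phi(X)-\phi(X')=\int_0^{\pi/2}\langle\nabla\phi(X_\zeta),\dot X_\zeta\rangle\,d\zeta .$$

The pair $(X_\zeta,\dot X_\zeta)$ has the law of $(X,X')$. Given $X_\zeta$, the integrand is therefore centered normal with variance at most $3\|\nabla\phi(X_\zeta)\|_F^2$. Apply the inequalities of Minkowski and Jensen. ∎

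We also need a standard covariance bound [22, Exercise 4.7.3]. For rows that are sub-Gaussian as in Theorem 6, a fixed $T$ and $x\ge0$, with probability at least $1-2e^{-x}$,

$$\|(\hat G-G)_{TT}\|\le C\sigma^2\|G_{TT}\|\Big(\sqrt{\tfrac{|T|+x}{n}}+\tfrac{|T|+x}{n}\Big).\tag{A.4}$$

Let $K=\max_{|T|\le2s}\max\{\|\hat G_{TT}\|,\|(\hat G_{TT})^{-1}\|\}$, which is at least $1$.

**Lemma A.3.** *Let $2\le q\le n/8$, $J\subseteq T$ and $|T|\le2s$. Then $\|K\|_{L^q}\lesssim1$, and*

$$\big\|\,\|(\hat G-G)_{TT}\|\,\big\|_{L^q}\lesssim\sqrt{\frac{s+q}n},\qquad\big\|\,\|(\hat G-G)_{TJ}\|_F\big\|_{L^q}\lesssim\sqrt{\frac{s|J|+q}n}.$$

*Proof.* Let $Z$ be an $n\times k$ standard Gaussian matrix with $n-k\ge4$. For $x\ge1$, [12, Proposition 10.4] and Gaussian concentration give

$$\mathbb P\Big(\sigma_{\min}(Z)\le\frac{n-k+1}{e\sqrt n\,x}\Big)\le x^{-(n-k)},\qquad\mathbb P(\|Z\|\ge\sqrt n+\sqrt k+x)\le e^{-x^2/2}.$$

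Take $k=2s$ and a union bound over at most $e^{2sL}$ sets. This gives $\mathbb P(K>Cy)\le2e^{2sL}y^{-n/4}$ for $y\ge1$. By (A1), the prefactor can be absorbed into $C$. Integrating proves the first claim.

The second claim follows by integrating (A.4).

For the third, each entry of $\hat G$ has variance at most $18/n$, so the mean is $\lesssim\sqrt{s|J|/n}$. The function equals $\max_V\langle V,\hat G-G\rangle$ over matrices $V$ supported on $T\times J$ with $\|V\|_F\le1$. Its gradient has the form $X(V+V^T)/n$, with norm at most $2\sqrt{K/n}$. Apply Lemma A.2. ∎

Take $q=12sL$ in (A.3), and note that $sL\ge\log p$. A union bound shows that the following event $\mathcal E_0$ has high probability: for all $|T|\le2s$,

$$\|(\hat G-G)_{TT}\|\lesssim\sqrt{sL/n},\qquad\|(\hat G-G)_{TT}\|_F\lesssim\sqrt{(s^2+sL)/n}.$$

On $\mathcal E_0$ we have $K\le4$ and $\eta\lesssim\sqrt{sL/n}+\delta$.

**Lemma A.4.** *On $\mathcal E_0$, for every $S$ of size $s$, the leading left singular vector $v$ of $B^S(\hat G)$ satisfies*

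$$\|u_{S^c}\|_2\le|\sin\angle(v,u)|\lesssim\|u_{S^c}\|_2+\eta/\theta .$$

*Proof.* The lower bound holds because $v$ is supported on $S$. For the upper bound we may assume $\|u_S\|_2^2\ge1/2$. By (4),

$$B^S(G_0)=\frac{\theta}{1+\theta\|u_S\|_2^2}\,u_Su_S^TD,\qquad D\succeq I .$$

This matrix has rank one, and its singular value is $\gamma\ge\theta/4$. Lemma A.1 gives $d:=\|B^S(\hat G)-B^S(G_0)\|\lesssim\eta$.

Project the singular vector equation for $v$ orthogonally to $u_S$. This gives $(\gamma-d)|\sin\angle(v,u_S)|\le d$, and hence $|\sin\angle(v,u_S)|\le2d/\gamma$. Finally, add $|\sin\angle(u_S,u)|=\|u_{S^c}\|_2$. ∎

**Lemma A.5.** *For any $X$ and any $s$-sparse unit vector $h$ with $h^Tu\ne0$,*

$$|\sin\angle(\mathcal T(h),u)|\le\frac{3\eta}{\theta|h^Tu|}.$$

*Proof.* Let $x=(\hat G-I)h$ and $x^0=(G_0-I)h=\theta(h^Tu)u$. Let $S$ be the set of retained indices, and $T=S\cup S^*$. The restrictions of $x-x^0$ to $S$ and to $S^*$ each have norm at most $\eta$, so $\|x_T-x^0\|_2\le\sqrt2\eta$. Since $x_S$ is a best $s$-sparse approximation of $x_T$, we get $\|x_S-x^0\|_2\le2\sqrt2\eta$. Divide by $\|x^0\|_2$. ∎

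## B Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

Let $\Delta=\hat\beta-\beta^0$, which lies in $\mathcal B_T$ for $T=\hat S\cup S^*$. Since $\beta^0$ is feasible,

$$\operatorname{tr}(\Delta^T\hat G\Delta)\le2\langle\Delta,\hat G(I-\beta^0)\rangle .$$

Write

$$\hat G(I-\beta^0)=(\hat G-G)(I-\beta^0)+G(\beta^G-\beta^0)+G(I-\beta^G).$$

The last term is diagonal, so it is orthogonal to $\Delta$. The $T\times T$ block of the first term is $(\hat G-G)_{TT}(I-\beta^0)_{TT}$, and $\|I-\beta^0\|\le2$ by (4). On $\mathcal E_0$ it follows that

$$\|\Delta\|_F\lesssim\sqrt{(s^2+sL)/n}+\|\beta^G-\beta^0\|_F .$$

The triangle inequality completes the proof. ∎

### B.2 Comparing supports

For $|S|=s$, define

$$Y_S=F(S)-F(S^*),\qquad\Lambda_S=\|\nabla_XY_S\|_F,\qquad W(S)=\theta^2\sum_{j\notin S}u_j^2(1-u_j^2).$$

Put $q_t=12t\log(ep/t)$. For $1\le t\le s$ we have $q_t\le12sL$ and $\psi(t)\asymp\sqrt{q_t(st+q_t)}$.

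**Lemma B.1.** *Suppose (A1) holds and $\delta\le1/2$. Write $t=|S^*\setminus S|$.*

*(i) $\mathbb EY_S\le-nW(S)/16+Cn\delta^2+2s^{3/2}\delta$. If $\delta=0$, then also $\mathbb EY_S\ge-(4n\theta^2+s)\|u_{S^c}\|_2^2$.*

*(ii) For $2\le q\le12sL$, we have $\|\Lambda_S\|_{L^q}\lesssim\sqrt{nW(S)+n\delta^2+st+q}$.*

*(iii) With high probability, for all $S$ of size $s$,*

$$Y_S\le-\frac{nW(S)}{32}+C\big(\psi(t)+n\delta^2+s^{3/2}\delta\big).\tag{B.1}$$

*Proof.* Let $T=S\cup S^*$, $J=S\triangle S^*$ and $W=W(S)$. Observe that $\|\operatorname{off}(G_0)_{TJ}\|_F^2=W$.

(i) Regress a Gaussian feature on $s-1$ others. The residual sum of squares is the population residual variance times a $\chi^2_{n-s+1}$ variable. Summing over $S$ gives the exact formula

$$\mathbb EF(S)=(n-s+1)f_S(G)+(s-1)\operatorname{tr}G_{SS}.\tag{B.2}$$

Set $h=f_S-f_{S^*}$. Since $\beta^0\in\mathcal B_{S^*}$, identity (A.1) for the set $[p]$ gives

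$$-h(G_0)=\min_{\beta\in\mathcal B_S}\operatorname{tr}\big((\beta-\beta^0)^TG_0(\beta-\beta^0)\big).$$

By (5), the squares of the entries of $\beta^0$ outside $S\times S$ sum to a number in $[W/4,2W]$. As $I\preceq G_0\preceq2I$,

$$W/4\le-h(G_0)\le4W .$$

Along the segment from $G_0$ to $G$, (A.2) and Lemma A.1(ii) give $\|\nabla h\|_F\lesssim\sqrt W+\delta$. This gradient is supported on $T\times T$. Hence

$$h(G)\le-W/4+C\delta(\sqrt W+\delta)\le-W/8+C\delta^2 .$$

Also, $\operatorname{tr}G_{SS}-\operatorname{tr}G_{S^*S^*}$ is within $\sqrt{2s}\,\delta$ of $-\theta\|u_{S^c}\|_2^2$. Substituting these bounds into (B.2), with $n/2\le n-s+1\le n$, proves both claims.

(ii) By (A.2) and Lemma A.1(ii),

$$\Lambda_S\lesssim\sqrt n\,K^8\|\operatorname{off}(\hat G)_{TJ}\|_F\le\sqrt n\,K^8\big(\sqrt W+\delta+\|(\hat G-G)_{TJ}\|_F\big).$$

Apply Cauchy–Schwarz and Lemma A.3. This is allowed because (A1) gives $16q\le n/8$.

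(iii) The case $t=0$ is trivial. For $t\ge1$, Lemma A.2, part (ii) and (A.3) show that, except with probability $e^{-q_t}$,

$$Y_S-\mathbb EY_S\le C\sqrt{q_t(nW+n\delta^2+st+q_t)}\le nW/32+C'(\psi(t)+n\delta^2).$$

There are $\binom st\binom{p-s}t\le(ep/t)^{2t}$ sets at distance $t$. The total failure probability is at most $\sum_{t=1}^s(ep/t)^{-10t}\le p^{-9}$. Combine with (i). ∎

### B.3 Proofs of Theorem 2, Corollary 1 and Proposition 1

Work on $\mathcal E_0$ and the event (B.1). We have $Y_{\hat S}\ge0$, $\psi(t)\le R$ and $s^{3/2}\delta\le R$. Therefore

$$W(\hat S)\le C\theta^2\varepsilon^2,$$

with $C$ independent of $C_0$.

If some $j\notin\hat S$ had $u_j^2\ge1/2$, then $W(\hat S)\ge\theta^2(1-\|u\|_\infty^2)/2$. This contradicts (A2) for large $C_0$. Hence

$$\|u_{\hat S^c}\|_2^2\le2W(\hat S)/\theta^2\lesssim\varepsilon^2 .$$

Since $\eta/\theta\lesssim\varepsilon$, Lemma A.4 proves Theorem 2.

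By (A2), $\varepsilon^2\le1/C_0$, so $|\hat u^Tu|\ge1/2$. Lemma A.5 then proves Corollary 1. For Proposition 1, start the same argument from $Y_{\hat S}\ge-\omega$. ∎

## C Proving Theorems 3 and 4

In this section $G=G_0$. We show that well-chosen noise features raise $F$ by an amount of order $\psi(t)$.

**Lemma C.1.** *Let $\chi_1,\dots,\chi_N$ be independent $\chi^2_k$ variables, with $k\ge1$ and $N\ge2$. Then*

$$\mu_{k,N}:=\mathbb E\max_i\chi_i-k\gtrsim\sqrt{k\log N}+\log N .$$

*Proof.* Condition on one squared normal in each $\chi_i$ and apply Jensen's inequality. This gives $\mu_{k,N}\ge\mu_{1,N}$. The latter is positive and asymptotic to $2\log N$, so it is $\gtrsim\log N$.

Let $\pi_k$ be the $\chi^2_k$ density. Stirling's formula gives $\pi_k(k)\gtrsim k^{-1/2}$, and for $x\ge0$,

$$\pi_k(k+x)/\pi_k(k)=(1+x/k)^{k/2-1}e^{-x/2}\ge e^{-x^2/(4k)-x/k}.$$

Integrating over $x/\sqrt k\in[y,y+1]$ gives $\mathbb P(\chi_1\ge k+y\sqrt k)\ge ce^{-y^2}$ for $y\ge0$. Taking $y=\sqrt{\log N}$,

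$$\mu_{k,N}=\mathbb E[\max_i\chi_i-\chi_1]\ge y\sqrt k\;\mathbb P(\chi_1\le k)\big(1-(1-c/N)^{N-1}\big)\gtrsim\sqrt{k\log N}.\qquad∎$$

**Lemma C.2.** *Let $J\subset S^*$ have size $t$ with $1\le t\le s/2$, and let $\mathcal F=\{S:|S|=s,\ S\cap S^*=S^*\setminus J\}$. For every fixed $S^\circ\in\mathcal F$,*

$$\mathbb E\max_{S\in\mathcal F}F(S)\ge\mathbb EF(S^\circ)+c\psi(t).$$

*Proof.* Choose $t$ disjoint blocks in $[p]\setminus S^*$, each of size $N=\lfloor(p-s)/t\rfloor$. Since $p/t\ge10$, we have $\log N\gtrsim\log(ep/t)$.

Start from $T_{s-t}=S^*\setminus J$. Given $T_k$, let $P$ be the projection onto the span of its columns. Obtain $T_{k+1}$ by adding the column $x$ of the next block that maximizes $\|Px\|_2$.

For $j\in T_k$, let $r_j$ be the residual of column $j$ on the other columns of $T_k$, and put $Q_k=\sum_j\|r_j\|_2^2$. Then $F(T_k)=\|X_{T_k}\|_F^2-Q_k$.

Write $x_\perp=(I-P)x$ and $\xi_j=\langle Px,r_j\rangle/\|r_j\|_2$. The component of $x$ orthogonal to the columns of $T_k\setminus\{j\}$ is $\xi_jr_j/\|r_j\|_2+x_\perp$. Projecting $r_j$ off this vector gives

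$$Q_{k+1}=\|x_\perp\|_2^2+\sum_{j\in T_k}\|r_j\|_2^2\,\frac{\|x_\perp\|_2^2}{\|x_\perp\|_2^2+\xi_j^2}.\tag{C.1}$$

Condition on $X_{S^*}$ and the earlier blocks. The new block consists of independent $\mathcal N(0,I_n)$ columns, and the selection uses only the lengths of their projections. So $x_\perp$, $Px/\|Px\|_2$ and $\|Px\|_2$ are independent. The first two have the same laws as without selection, and the third is stochastically larger.

The right side of (C.1) decreases in $\|Px\|_2$. Without selection, $\xi_j\sim\mathcal N(0,1)$ and $\|x_\perp\|_2^2\sim\chi^2_{n-k}$. Therefore

$$\mathbb EQ_{k+1}\le n-k+\frac{n-k}{n-k+1}\,\mathbb EQ_k ,$$

and equality holds when fixed noise columns are added instead. By induction, $\mathbb EQ_s$ is at most its counterpart for $S^\circ$.

On the other hand, $\mathbb E\|x\|_2^2=n+\mu_{k,N}$, whereas a fixed noise column gives $n$. Hence

$$\mathbb EF(T_s)\ge\mathbb EF(S^\circ)+\sum_{k=s-t}^{s-1}\mu_{k,N}.$$

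Apply Lemma C.1 with $k\ge s/2$. ∎

**Proof of Theorem 3.** We may assume that $p$ exceeds a large constant, since the probability bound is otherwise vacuous. Let $Y=\max_{S\in\mathcal F}Y_S$. We have $s\|u_J\|_2^2\le t\le\psi(t)/\sqrt{\log p}$. For small $c_0$, Lemmas C.2 and B.1(i) give

$$\mathbb EY\ge c\psi(t)-4c_0\psi(t)-t\ge c_1\psi(t).$$

For $S\in\mathcal F$ we have $nW(S)\le c_0\psi(t)\lesssim st+q_t$. Also $|\mathcal F|\le e^{q_t}$. By (A.3) and Lemma B.1(ii),

$$\Big\|\max_{S\in\mathcal F}\Lambda_S\Big\|_{L^{q_t}}\lesssim\sqrt{st+q_t}.$$

Almost everywhere, $\nabla Y$ equals one of the gradients $\nabla Y_S$. For $2\le q\le q_t$, Lemma A.2 therefore gives

$$\|Y-\mathbb EY\|_{L^q}\lesssim\sqrt{q/q_t}\,\psi(t).$$

Take $q$ to be a small constant times $q_t$. Since $q_t\ge\log p$, (A.3) shows that $Y\ge c_1\psi(t)/2$ with probability at least $1-p^{-c}$.

Let $\hat t=|S^*\setminus\hat S|$. On the event (B.1),

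$$c_1\psi(t)/2\le Y\le Y_{\hat S}\le C\psi(\hat t).$$

For $0<\alpha\le1$ we have $\psi(\alpha t)\le\alpha(1+\log(1/\alpha))\psi(t)\le2\sqrt\alpha\,\psi(t)$. Hence $\hat t\ge ct$. ∎

**Proof of Corollary 2.** The upper bound is Theorem 2 when (A2) holds, and is trivial otherwise.

For the lower bound take $t=\lfloor s/2\rfloor$, so that $t\ge s/3$ and $\psi(t)\ge R/3$. Let $r=\min\{1,c_0R/(3n\theta^2)\}$. Give $t$ entries of $u$ the value $\sqrt{r/s}$, and spread the remaining mass equally over $s-t\ge2$ entries. Then $\|u\|_\infty^2\le1/2$, and Theorem 3 applies. It gives

$$\sin^2\angle(\hat u,u)\ge\|u_{\hat S^c}\|_2^2\ge ctr/s\gtrsim r.\qquad∎$$

**Proof of Theorem 4.** For $j\in S^*$, both $u_j^2$ and $1-u_j^2$ are at least $u_{\min}^2$, and one of them is at least $1/2$. Thus $W(S)\ge t\theta^2u_{\min}^2/2$. Also $\psi(t)\le t\psi(1)$, and $\psi(1)\asymp\sqrt{s\log p}+\log p$. Under the condition of part 1, (B.1) gives $Y_S<0$ for every $S\ne S^*$. Part 2 is Theorem 3 with $t=1$. ∎

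## D Proving Theorem 5

Put $\tau=\sqrt{8s^3L}$ and $\nu=sL$. The hypotheses give

$$s\ll\nu\ll\tau\ll s^2,\qquad n\theta^2\asymp\tau,\qquad n\gg\nu .$$

Write $X=ZG_0^{1/2}$ with $Z$ standard Gaussian, and let $\Sigma=Z^TZ/n$. For $|S|\le s$ define

$$H(S)=2n\Big(\sum_{j\in S}\log\Sigma_{jj}-\log\det\Sigma_{SS}\Big),\qquad U(S)=\frac{H(S)-\mathbb EH(S)}{\tau}.$$

Let $U^*=\max_{|S|=s}U(S)$. The first lemma replaces $F$ by $H$, whose law is explicit.

**Lemma D.1.** *We have*

$$\max_{|S|=s}|F(S)-\mathbb EF(S)-\tau U(S)|=o_P(\tau).$$

*Moreover, for fixed $\epsilon\in(0,1)$, eventually $\mathbb P(|U^*-\mathbb EU^*|>\epsilon)\le e^{-c\epsilon^2\nu}$.*

*Proof.* Here $K$ denotes the larger of its values for $X$ and for $Z$. The gradients in $Z$ are

$$\nabla F(S)=2ZG_0^{1/2}\Gamma_S(\hat G)G_0^{1/2},\qquad\nabla H(S)=2Z\,\Xi_S,$$

where $\Xi_S=2(\operatorname{diag}(\Sigma_{SS})^{-1}-\Sigma_{SS}^{-1})$ is padded with zeros.

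The matrix $G_0^{1/2}-I$ is supported on $S^*\times S^*$ and has Frobenius norm at most $\theta$. Hence $\|(\hat G-\Sigma)_{SS}\|_F\le3K\theta$, and Lemma A.1(i) gives

$$\|G_0^{1/2}\Gamma_S(\hat G)G_0^{1/2}-\Gamma_S(\Sigma)\|_F\lesssim K^C\theta .$$

Let $E=\Sigma_{SS}-I$. Write $\approx$ for equality up to a matrix of Frobenius norm $\lesssim K^C\|E\|\|E\|_F$. Then

$$\Sigma_{SS}^{-1}=I-E+E\Sigma_{SS}^{-1}E\approx I-E,$$

and likewise $\operatorname{diag}(\Sigma_{SS})^{-1}\approx I-\operatorname{diag}(E)$. So $\Xi_S\approx2\operatorname{off}(E)$.

For $\beta=\beta^S(\Sigma)$, Lemma A.1(i) with $A'=I$ gives $\|D-I\|+\|\beta\|\lesssim K^5\|E\|$ and $\|\beta\|_F\lesssim K^5\|E\|_F$. Thus $\beta=-\operatorname{off}(\Sigma_{SS}^{-1})D\approx\operatorname{off}(E)$ and $\beta\beta^T\approx0$. It follows that $\Gamma_S(\Sigma)\approx\Xi_S$. Consequently,

$$\|\nabla(F(S)-H(S))\|_F\lesssim\sqrt n\,K^C(\theta+\|E\|\|E\|_F),\qquad\|\nabla H(S)\|_F\lesssim\sqrt n\,K^C\|E\|_F .$$

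By Hölder's inequality and Lemma A.3, the first quantity has $L^{2\nu}$ norm $O(\sqrt n\,\theta+s\sqrt{\nu/n})=o(s)$. The second has $L^{2\nu}$ norm $O(s)$.

There are at most $e^\nu$ sets, and $s\sqrt\nu\asymp\tau$. So Lemma A.2, (A.3) and a union bound give the first claim. Applied to the maximum, the same tools give $\|U^*-\mathbb EU^*\|_{L^q}\lesssim\sqrt{q/\nu}$ for $2\le q\le2\nu$. Take $q=c\epsilon^2\nu$. ∎

**Lemma D.2.** *Let $\rho_S=|S\cap S^*|/s$. Uniformly over $|S|=s$,*

$$U(S)\le(1-\rho_S)\sqrt{1+\rho_S}+o_P(1).$$

*Moreover, $U^*\ge1-o_P(1)$ and $U(S^*)=o_P(1)$.*

*Proof.* **The law of $H$.** Adding a column to a set of size $k$ increases $H$ by $-2n\log V_k$. Here $V_k$ is the squared sine of the angle between the new column and the span of the old ones. Given all other columns, $V_k\sim\mathrm{Beta}((n-k)/2,k/2)$, with $V_0=1$. The increments are therefore independent. In particular, if $S_0=S\cap S'$, then $U(S_0)$, $U(S)-U(S_0)$ and $U(S')-U(S_0)$ are independent.

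Let $\Psi$ be the digamma function. The cumulant generating function of $-2n\log V_k$ has second derivative at $x$ equal to

$$4n^2\Big[\Psi'\Big(\frac{n-k}2-2nx\Big)-\Psi'\Big(\frac n2-2nx\Big)\Big]=8k(1+o(1)).$$

This holds uniformly for $k\le s$ and $x=o(1)$, since $\Psi''(y)\sim-y^{-2}$.

Take $x=2\nu\lambda/\tau$ and sum over $k$. For $S_0\subseteq S$ with $|S|=s$ and $|S_0|=\rho s$, we obtain

$$\begin{aligned}\log\mathbb Ee^{2\nu\lambda U(S_0)}&=\nu\lambda^2\rho^2+o(\nu),\\ \log\mathbb Ee^{2\nu\lambda(U(S)-U(S_0))}&=\nu\lambda^2(1-\rho^2)+o(\nu),\end{aligned}\tag{D.1}$$

uniformly in $\rho$ and in bounded real $\lambda$. This already gives $U(S^*)=o_P(1)$.

Since $L\to\infty$, we have $\binom ps=e^{\nu+o(\nu)}$. The number of sets of size $s$ that meet a given one in $\rho s$ points is at most

$$2^s\binom p{(1-\rho)s}\le e^{(1-\rho)\nu+o(\nu)}.\tag{D.2}$$

**Upper bound.** Fix $\epsilon>0$, and let $S_0=S\cap S^*$. Chernoff's bound with $\lambda=\epsilon$ gives $\mathbb P(U(S_0)>\epsilon)\le e^{-\epsilon^2\nu+o(\nu)}$. There are only $2^s=e^{o(\nu)}$ choices of $S_0$. With $\lambda=(1+\rho)^{-1/2}$, Chernoff's bound gives

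$$\mathbb P\big(U(S)-U(S_0)>(1-\rho)\sqrt{1+\rho}+\epsilon\big)\le e^{-(1-\rho+\epsilon)\nu+o(\nu)}.$$

A union bound using (D.2), over the $s+1$ values of $\rho$, proves the first claim.

**Lower bound.** Fix $\alpha\in(0,1)$, and let $\mathcal Z$ count the sets of size $s$ with $U(S)>\alpha$. By (D.1) and the Gärtner–Ellis theorem, $\mathbb P(U(S)>\alpha)=e^{-\alpha^2\nu+o(\nu)}$.

If $|S\cap S'|=\rho s$, independence and (D.1) give

$$\log\mathbb Ee^{2\nu\lambda(U(S)+U(S'))}=2\nu\lambda^2(1+\rho^2)+o(\nu).$$

Take $\lambda=\alpha/(1+\rho^2)$. Both sets are then counted with probability at most $\exp(-2\alpha^2\nu/(1+\rho^2)+o(\nu))$. By (D.2),

$$\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}\le\max_{\rho\in[0,1]}\exp\Big(\nu\Big[\frac{2\alpha^2\rho^2}{1+\rho^2}-\rho\Big]+o(\nu)\Big)\le e^{o(\nu)},$$

where we used $2\rho\le1+\rho^2$. Cauchy–Schwarz now gives $\mathbb P(U^*>\alpha)\ge e^{-o(\nu)}$.

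By the concentration bound in Lemma D.1, this forces $\liminf\mathbb EU^*\ge\alpha$. Let $\alpha\uparrow1$ and use concentration once more. ∎

**Proof of Theorem 5.** For a flat spike and $\rho=\rho_S$, formula (4) gives

$$f_S(G_0)=\frac{\theta^2\rho(\rho-1/s)}{1+\theta(\rho-1/s)}.$$

Put $g(\rho)=(1+\theta)\rho^2/(1+\theta\rho)$, which satisfies $\rho^2\le g(\rho)\le\rho$. By (B.2) and Lemma D.1, uniformly in $S$,

$$\frac{F(S)-s(s-1)}{\tau}=a\,g(\rho_S)+U(S)+o_P(1).\tag{D.3}$$

Evaluate (D.3) at $S^*$ and at a maximizer of $U$. By Lemma D.2, its maximum is at least $\max\{a,1\}-o_P(1)$.

Since $\theta\le1$,

$$1-g(\rho)=(1-\rho)\Big(1+\frac{\rho}{1+\theta\rho}\Big)\ge(1-\rho)(1+\rho/2)\ge(1-\rho)\sqrt{1+\rho}.$$

The upper bound of Lemma D.2, applied at $\hat S$, therefore gives

$$\max\{a,1\}\le1+(a-1)\,g(\rho_{\hat S})+o_P(1).$$

If $a<1$, this forces $\rho_{\hat S}\to0$ in probability, and $|\hat u^Tu|^2\le\rho_{\hat S}$. If $a>1$, it forces $\rho_{\hat S}\to1$. In that case Lemma A.4 gives

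$$\sin^2\angle(\hat u,u)\lesssim1-\rho_{\hat S}+\frac{\nu}{n\theta^2}\to0$$

in probability. ∎

## E Proof of Theorem 6

We may assume $\eta\le\theta/100$, since the first claim is otherwise trivial. The objective of (6) equals $n(\operatorname{tr}\hat G-\mathcal J(B))$, where

$$\mathcal J(B)=2\langle\hat G-I,B\rangle-\operatorname{tr}(B^T\hat GB).$$

Every nonzero feasible $B$ has the form $rvh^T$, where $r>0$, the vectors $v,h$ are $s$-sparse unit vectors, and $h=b/\|b\|_2$. For such $B$,

$$\mathcal J(B)=2r\,v^T(\hat G-I)h-r^2\,v^T\hat Gv,\qquad0.99\le v^T\hat Gv\le3.\tag{E.1}$$

**A good feasible point.** Let $z$ be the indicator of $S^*$, let $y=\operatorname{sign}(\Phi^Tu)$, and put $w=(\Phi y)_{S^*}$. By Gaussian concentration, with probability at least $1-2e^{-m/25}$,

$$w^Tu=\|\Phi^Tu\|_1\ge m/2,\qquad\|\Phi_{S^*,[m]}\|\le3\sqrt m .$$

Then $1\le\|w\|_2\le3m$, so $v=w/\|w\|_2$ satisfies $v^Tu\ge1/6$. Hence

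$$v^T(\hat G-I)u\ge\theta/6-\eta\ge\theta/7 .$$

The choice $b=\theta u/(21\|w\|_2)$ is feasible and corresponds to $r=\theta/21$. By (E.1), the optimal value of $\mathcal J$ is at least $\theta^2/147$. In particular, $\hat b\ne0$.

**The optimal point.** Let $h=\hat b/\|\hat b\|_2$. Maximizing (E.1) over $r$ gives

$$\frac{\theta^2}{147}\le\frac{(\theta|h^Tu|+\eta)^2}{0.99}.$$

Thus $|h^Tu|\ge1/20$, and Lemma A.5 gives $|\sin\angle(\check u,u)|\le60\eta/\theta$. This proves the first claim.

The second claim is trivial unless $n\ge sL$ and $\delta_{\rm op}\le1$. In that case $\|G_{TT}\|\le3$ for all $|T|\le2s$. Apply (A.4) with $x=12sL$ and take a union bound over at most $e^{2sL}$ sets. With high probability, $\eta\le C_\sigma\sqrt{sL/n}+\delta_{\rm op}$. Finally, $2e^{-m/25}\le2p^{-9}$. ∎
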